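\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}{\mathbf a}
\newcommand{\cv}{\mathbf c}
\newcommand{\ev}{\mathbf e}
\newcommand{\fv}{\mathbf f}
\newcommand{\gv}{\mathbf g}
\newcommand{\hv}{\mathbf h}
\newcommand{\hb}{\bar{\mathbf h}}
\newcommand{\uv}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\wv}{\mathbf w}
\newcommand{\zv}{\mathbf z}
\newcommand{\Sv}{\mathbf S}
\newcommand{\Uv}{\mathbf U}
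\newcommand{\Xv}{\mathbf X}
\newcommand{\Iv}{\mathbf I}
\newcommand{\nuv}{\bm\nu}
\newcommand{\gam}{\bm\gamma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Multi-Antenna Federated Learning with an Adaptive RIS: A Channel-by-Channel Characterization of the Minimax Training Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air \emph{federated learning} (FL), devices with weak channels limit the accuracy of model aggregation. Liu, Yuan, and Zhang quantified this effect for a multi-antenna server assisted by a \emph{reconfigurable intelligent surface} (RIS). Their convergence bound concerns one linear scheme with a fixed device set, beamformer, and RIS configuration, and it has an error floor. In this paper, we replace their design metric by the value $d_T$ of a convex program that depends only on the channels, the dataset sizes, and the number of rounds $T$. We show that, on every channel, every protocol has a worst-case optimality gap of order at least $d_{40T}^2$. This holds even with nonlinear coding, noiseless feedback, and adaptive control of the RIS. We then construct schemes that reach a gap of order $d_T^2$. For a given class of high-dimensional losses, they need $O(T)$ rounds if the local losses are smooth or the individual links are weak, and one logarithmic factor more in general, apart from a channel-independent additive overhead. Finally, we exhibit channels with $M$ devices on which a fixed RIS configuration lengthens training by a factor of order $M^2$, whatever the protocol.
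\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that remain at edge devices. Its main cost in a wireless network is the repeated upload of local updates to a parameter server (PS). Over-the-air computation lowers this cost by letting the channel add the updates \cite{Zhu,Yang}. Because the signals must arrive with prescribed weights, the weakest participating device determines the aggregation noise. Removing that device lowers the noise but biases the model.

Liu, Yuan, and Zhang \cite{LYZ} analyzed this tradeoff for a multi-antenna PS assisted by a reconfigurable intelligent surface (RIS). Their main theorem bounds the optimality gap of gradient descent by a geometric transient plus a floor of order
\begin{equation}\label{eq:old}
d(\cM,\fv,\bm\theta)=4q_\cM^2+s_\cM,\quad
q_\cM=1-\sum_{m\in\cM}\frac{K_m}{K},\quad
s_\cM=\frac{\sigma_n^2}{P_0(\sum_{m\in\cM}K_m)^2}\max_{m\in\cM}\frac{K_m^2}{|\fv^H\hv_m(\bm\theta)|^2}.
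\end{equation}
Here $\cM$ is the selected device set, $\fv$ is the beamformer, and $\bm\theta$ is the RIS configuration. The other symbols are defined in Section~\ref{sec:model}.

Other analyses of analog aggregation obtain $O(1/T)$ noise terms by precoding and decreasing learning rates \cite{Sery,ZhuShi}, treat heterogeneous and mobile networks \cite{Abrar,Xiang}, or tune the RIS to a learning objective \cite{Zhao}. These are upper bounds for particular transceivers. Lower bounds for general coding are known for a single Gaussian link \cite{JMT} and for the single-antenna multiple-access channel with equal gains \cite{Jha,LBO}. The minimax cost of missing devices is known in a model without a channel \cite{Su}. To our knowledge, none of this work determines how long training must take on a given multi-antenna channel that the PS can reconfigure.

In this paper, we address that question for the system of \cite{LYZ}. Our contributions are the following.
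\begin{itemize}
\item We introduce a convex metric $d_T$ that satisfies $d_T^2\le 2q_\cM^2+s_\cM/T$ for every design in \eqref{eq:old}, and we give schemes whose optimality gap is of order $d_T^2$ (Theorem~\ref{thm:up}).
\item We prove a lower bound in terms of the same metric for all protocols (Theorem~\ref{thm:low}). It holds for arbitrary channels, dataset sizes, and signal-to-noise ratios (SNRs). Corollary~\ref{cor:time} states when the two bounds match.
\item We show that a fixed RIS configuration, as used in \cite{LYZ}, can be polynomially suboptimal under every transceiver and learning algorithm (Corollary~\ref{cor:static}).
\end{itemize}

Several ingredients come from earlier work. The schemes use time-varying beams and RIS patterns \cite{WMS,Zhao2}, full-power transmission by weak devices \cite{Cao}, analog transmission of a quantization residual \cite{MP}, differential quantization \cite{Magn,LKH}, and two-phase learning rates \cite{Stich}. In the converse, the reduction to parallel channels extends the equal splitting of the noise in \cite{Jha}, and the score argument follows \cite{GL,BO}. The main new step is to split the noise by a semidefinite dual solution that follows the RIS configuration, and to do so on a random subset of devices drawn only in the analysis. The protocol therefore cannot steer the RIS toward that subset.

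Section~\ref{sec:model} describes the system. Section~\ref{sec:analysis} states the results, Section~\ref{sec:design} presents the schemes, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $(x)_+=\max\{x,0\}$, and $\conv$ denotes the convex hull. Inequalities between vectors are entrywise. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\section{System Model}\label{sec:model}
\subsection{FL System}
There are $M$ devices. Device $m$ holds $K_m\ge1$ of the $K$ training samples, and we write $p_m=K_m/K$. Its local loss $F_m$ is the average of its differentiable sample losses, with gradient $\gv_m=\nabla F_m$. Starting from $\wv_0=\mathbf 0$, the PS seeks the minimizer $\wv^\star$ of
\[
F(\wv)=\sum_{m=1}^Mp_mF_m(\wv),\qquad \wv\in\R^D .
\]

\subsection{RIS-Assisted Communication System}
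The PS has $N$ antennas and each device has one. The RIS configuration $\bm\theta$ ranges over a compact set $\Theta\subset\Cx^L$, which may describe continuous phases, discrete phases, or a single configuration. The channel of device $m$ is $\hv_m(\bm\theta)=\hv_{DP,m}+\mathbf G_m\bm\theta\in\Cx^N$. As in \cite{LYZ}, a round has $D$ slots, the transmit power averaged over a round is at most $P_0$, and the noise variance is $\sigma_n^2$. With $\hb_m=\sqrt{2P_0}\,\hv_m/\sigma_n$, the normalized signal in slot $j$ of round $t$ is
\begin{equation}\label{eq:channel}
\mathbf y_t[j]=\sum_m\hb_m(\bm\theta_t)x_{m,t}[j]+\mathbf n_t[j],\qquad
\sum_{j=1}^D|x_{m,t}[j]|^2\le D,
\end{equation}
where the $\mathbf n_t[j]$ are independent $\CN(\mathbf 0,2\Iv_N)$ vectors.

A \emph{$T$-round protocol} operates as follows.
\begin{itemize}
\item At the start of round $t$, the PS chooses $\bm\theta_t\in\Theta$, and each device sends an error-free report of $\ell$ bits.
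\item Everything the PS observes is immediately available to all devices.
\item The reports and symbols of a device are arbitrary measurable functions of its data, of past observations of the PS, and of random seeds independent of the data. The energy constraint in \eqref{eq:channel} always holds.
\item The configurations and the final output $\hat\wv$ are arbitrary measurable functions of the seeds and of past observations of the PS.
\end{itemize}
All parties know the channels, the weights $p_m$, and the constants in Section~\ref{sec:ass}.

\begin{remark}
In \cite{LYZ}, each device reports two normalization scalars per round without error. We give the reports finite length because an exact real number could encode a whole dataset.
\end{remark}

\subsection{Model Aggregation}
The channels enter our results through two compact convex subsets of $\R^M$:
\[
\cC=\conv\big\{(|\fv^H\hb_m(\bm\theta)|)_m:\|\fv\|=1,\ \bm\theta\in\Theta\big\},\qquad
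\cG=\conv\big\{(\|\hb_m(\bm\theta)\|^2)_m:\bm\theta\in\Theta\big\}.
\]
The first governs over-the-air aggregation, and the second governs individual uploads.

\begin{lemma}\label{lem:air}
There is a positive integer $R_0=O(\min\{M,\,N(L+1)\ln(2N(L+1))\})$ with the following property. Let $R\ge R_0$ be an integer, $\cv\in\cC$, $\rho\ge0$, and $0\le b_m\le\rho c_m$. Suppose that device $m$ holds $\uv_m\in\R^D$ with $\|\uv_m\|\le G$, where $G$ is known to all. Then in $R$ rounds the PS can obtain
\[
\sum_mb_m\uv_m+\frac{8\rho G}{\sqrt{RD}}\,\zv,
\]
where $\zv\sim\mathcal N(\mathbf 0,\Iv_D)$ is independent of the past.
\end{lemma}

\begin{lemma}\label{lem:dig}
Let $T>0$ and $\gam\in\cG$, and let $k_m\in[0,T\gamma_m]$ be integers. Suppose that device $m$ holds $\uv_m\in\R^D$ with $\|\uv_m\|\le G$, where $G$ is known to all. In $O(T+M+\sum_mk_m)$ rounds, every device can choose a vector within distance $e^{-k_m}G$ of $\uv_m$ and deliver it to the PS. The probability of a decoding error tends to zero as $D\to\infty$, uniformly in the inputs.
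\end{lemma}
\begin{proof}
See Appendix~\ref{app:agg} for both lemmas.
\end{proof}

\section{FL Performance Analysis and Problem Formulation}\label{sec:analysis}
\subsection{Assumptions and Preliminaries}\label{sec:ass}
We use the assumptions of \cite{LYZ}, stated for all $\wv$ so that they define a class of problems.
\begin{itemize}
\item[A1] $F$ is $\mu$-strongly convex.
\item[A2] $\nabla F$ is $\omega$-Lipschitz. We write $\kappa=\omega/\mu$.
\item[A3] $F$ is twice continuously differentiable.
\item[A4] Each sample gradient has squared norm at most $\alpha_1+\alpha_2\|\nabla F(\wv)\|^2$, where $\alpha_1>0$ and $\alpha_2\ge1$.
\end{itemize}
We also fix a bound $F(\wv_0)-F(\wv^\star)\le\Gamma\alpha_1/\mu$ with $\Gamma\ge1$. It gives $\|\wv^\star\|\le r_0\triangleq\sqrt{2\Gamma\alpha_1}/\mu$. One of our statements uses an additional assumption.
\begin{itemize}
\item[A5] Each local gradient $\gv_m$ is $\omega$-Lipschitz.
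\end{itemize}
For the upper bounds we take any $\ell$ with $2^\ell\ge2+\log_2(1+8\alpha_2\kappa^2\Gamma)$, independent of $D$.

For real $T>0$, our metric is
\begin{equation}\label{eq:metric}
d_T\triangleq\min_{\rho\ge0,\ \cv\in\cC,\ \gam\in\cG}\ \sum_{m=1}^M\big(p_me^{-T\gamma_m}-\rho c_m\big)_++\frac{\rho}{\sqrt T}.
\end{equation}
The factor $e^{-T\gamma_m}$ is the part of the $m$-th gradient left after an individual upload. The weight $\rho c_m$ is carried over the air, at the noise cost $\rho/\sqrt T$. Whatever remains is discarded, which is a fractional form of device selection. The program is convex in $(\rho,\rho\cv,\gam)$, and $d_T\le1$ is continuous and nonincreasing in $T$.

Let $d_T^0$ be the value of \eqref{eq:metric} with $\gam$ replaced by $\mathbf 0$, and let $\gamma_{\max}=\max_{m,\bm\theta}\|\hb_m(\bm\theta)\|^2$. Rescaling $\rho$ shows that
\begin{equation}\label{eq:analog}
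d_T\le d_T^0\le e^{T\gamma_{\max}}d_T .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\cV_T$ be the set of $\nuv\in[0,1]^M$ with $\sum_m\nu_mc_m\le1/\sqrt T$ for all $\cv\in\cC$. Then
\begin{equation}\label{eq:dual}
d_T=\min_{\gam\in\cG}\max_{\nuv\in\cV_T}\sum_m\nu_mp_me^{-T\gamma_m}
=\max_{\nuv\in\cV_T}\min_{\gam\in\cG}\sum_m\nu_mp_me^{-T\gamma_m}.
\end{equation}
Moreover, $d_{T/2}^2\le2d_T$.
\end{lemma}
\begin{proof}
Fix $\gam$ and write each positive part in \eqref{eq:metric} as a maximum over $\nu_m\in[0,1]$. The objective is affine in $\nuv$ and in $(\rho,\rho\cv)$, so the minimax theorem lets us minimize over $(\rho,\rho\cv)$ first. The result is $\sum_m\nu_mp_me^{-T\gamma_m}$ if $\nuv\in\cV_T$, and $-\infty$ otherwise. This gives the first equality. The sum is convex in $\gam$ and linear in $\nuv$, which gives the second.

Now let $\gam$ be optimal for $d_T$ and let $\nuv\in\cV_{T/2}$. Then $\nuv/\sqrt2\in\cV_T$ and $\sum_m\nu_mp_m\le1$. By the Cauchy--Schwarz inequality, $(\sum_m\nu_mp_me^{-T\gamma_m/2})^2\le\sum_m\nu_mp_me^{-T\gamma_m}\le\sqrt2\,d_T$.
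\end{proof}

\subsection{Learning Performance Analysis}
We first state what can be achieved.

\begin{theorem}\label{thm:up}
Assume A1, A2, and A4. Let $T>0$ and $0<\ep\le1/(8\sqrt{\alpha_2})$. In each of the following cases, some protocol guarantees
\[
\E[F(\hat\wv)-F(\wv^\star)]\le130\,\alpha_1\ep^2/\mu
\]
within the stated number of rounds.
\begin{enumerate}
\item[(a)] If $d_T\le\ep$ and $D$ is sufficiently large: $O\big(\kappa\ln(\Gamma/\ep)\,[T+M\ln(1/\ep)]\big)$ rounds.
\item[(b)] If, in addition, A5 holds: $O\big(\kappa\ln(2\kappa\alpha_2\Gamma)\,[T+M\ln(1/\ep)]\big)$ rounds.
\item[(c)] If $d_T^0\le\ep$ and $20\kappa\alpha_2\ep^2\ln(\Gamma/\ep)\le1$, for every $D$ and without A5: $O\big(T+\kappa R_0\ln(\Gamma/\ep)\big)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
The protocols are given in Section~\ref{sec:design} and analyzed in Appendix~\ref{app:up}.
\end{proof}

The next theorem shows that the same metric limits all protocols.

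\begin{theorem}\label{thm:low}
Let $\alpha_2>1$, $\ell\ge0$, and $D\ge MT\ell$. For all channels, all weights $p_m$, and every $T$-round protocol, there is a problem with quadratic losses satisfying A1--A5 and the initial bound such that
\[
\E[F(\hat\wv)-F(\wv^\star)]\ge\Big(1-\frac1{\alpha_2}\Big)\frac{\alpha_1}{\mu}\Big(\frac{d_{40T}}{5000}\Big)^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\subsection{Problem Formulation}
Let $T^\star(\ep)$ be the least positive number of rounds in which, for all sufficiently large $D$, some protocol guarantees an expected gap of at most $\alpha_1\ep^2/\mu$ on the whole problem class. Let $\tau(\ep)=\inf\{T>0:d_T\le\ep\}$. The two theorems reduce the search over protocols to the program \eqref{eq:metric}.

\begin{corollary}\label{cor:time}
Let $\alpha_2\ge2$, $0<\ep\le1/(8\sqrt{\alpha_2})$, and $\bar\tau=\tau(\ep/36)$. For the class A1--A4, with or without A5,
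\[
\tfrac1{40}\,\tau(10^4\ep)\le T^\star(\ep)\le O\big(\kappa\ln(\Gamma/\ep)\,[\bar\tau+M\ln(1/\ep)]\big).
\]
With A5, the factor $\ln(\Gamma/\ep)$ can be replaced by $\ln(2\kappa\alpha_2\Gamma)$. If $\bar\tau\gamma_{\max}\le1$ and $20\kappa\alpha_2\ep^2\ln(\Gamma/\ep)\le1$, then $T^\star(\ep)=O(\bar\tau+\kappa R_0\ln(\Gamma/\ep))$ for both classes.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:low}, a successful $T$-round protocol requires $d_{40T}\le5000\sqrt2\,\ep$. For the upper bounds, apply Theorem~\ref{thm:up} with accuracy $\ep/12$ and $T=\bar\tau$. In the last case, \eqref{eq:analog} gives $d^0_{\bar\tau}\le\ep/12$.
\end{proof}

Thus, under A5 and whenever $\bar\tau\ge M\ln(1/\ep)$, the function $\tau$ determines the minimax training time up to constant factors in time and accuracy. These factors do not depend on $\ep$, $M$, $N$, $L$, the dataset sizes, or the channels. In the weak-link case they are universal once $\bar\tau\ge\kappa R_0\ln(\Gamma/\ep)$.

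\subsection{Further Discussions}
To compare with \eqref{eq:old}, take any $(\cM,\fv,\bm\theta)$ and set $c_m=|\fv^H\hb_m(\bm\theta)|$ and $\rho=\max_{m\in\cM}p_m/c_m$. Then $\rho^2\le s_\cM/2$, and hence
\[
d_T^2\le(d_T^0)^2\le\Big(q_\cM+\sqrt{s_\cM/(2T)}\Big)^2\le2q_\cM^2+s_\cM/T .
\]
Furthermore, if each device has a nonzero channel under some configuration, then $\cG$ contains a strictly positive vector. In that case $d_T$ decays exponentially and there is no floor.

Our schemes follow RIS schedules that are fixed in advance. Wherever the bounds match, adapting the schedule to the received signals therefore gains only constant factors. Using a single configuration can cost much more.

\begin{corollary}\label{cor:static}
Let $\alpha_2\ge2$, $N=L=1$, $p_m=1/M$, and $\bar h_m(\theta)=\sqrt g\,(1-e^{2\pi\jmath m/M}\theta)$ with $g>0$ and $|\theta|=1$. Put $\eta=1/(M\sqrt{gT})$, and suppose that $25/M^2\le\eta\le1$ and $D\ge MT\ell$. Every $T$-round protocol with a fixed $\theta$ has worst-case expected gap $\Omega(\alpha_1\eta/\mu)$. With $\Theta=\{1,-1\}$, we have $d_T^0\le\eta$.
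\end{corollary}
\begin{proof}
Since $|1-z|+|1+z|\ge2$, mixing $\theta=\pm1$ equally gives $c_m\ge\sqrt g$. The choice $\rho=1/(M\sqrt g)$ then proves the second claim.

For $\Theta=\{\theta\}$, let $\nuv$ be the indicator of the $k=\lfloor M\sqrt\eta/5\rfloor\ge1$ weakest devices. They satisfy $|\bar h_m|\le\sqrt g\,\pi k/M$, so
\[
\sqrt{40T}\sum_m\nu_m|\bar h_m|\le\sqrt{40}\,\pi k^2/(M^2\eta)\le1 .
\]
Hence $\nuv\in\cV_{40T}$, and $40T|\bar h_m|^2\le1$ for these devices. By \eqref{eq:dual}, $d_{40T}\ge k/(eM)\ge\sqrt\eta/28$. Now apply Theorem~\ref{thm:low}.
\end{proof}

For small $\ep$, down to order $1/M$, a fixed RIS thus needs $\Omega(1/(gM^2\ep^4))$ rounds in this example. By Theorem~\ref{thm:up}(c), two configurations need only $O(1/(gM^2\ep^2)+\kappa\ln(\Gamma/\ep))$ rounds. For small $g$, the ratio reaches order $M^2$.

\begin{remark}
The bounds need not match at high SNR, where the additive terms exceed $\bar\tau$. We do not claim that the factor $\kappa$ in parts (a) and (b), or the logarithm in part (a), is necessary. The numerical constants are not optimized. Although \eqref{eq:metric} is convex, we give no polynomial-time method for optimizing over $\cC$ and $\cG$ for a general RIS.
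\end{remark}

\section{Communication-Learning Co-Design}\label{sec:design}
\subsection{Transmit Normalization}
When a scale is needed at a point $\wv$, each device reports the least integer $k\ge0$ with $\|\gv_m(\wv)\|^2\le2^k\alpha_1$. Let $G^2=2^k\alpha_1$ for the largest reported $k$. By A4,
\begin{equation}\label{eq:G}
\max_m\|\gv_m(\wv)\|^2\le G^2\le2\alpha_1+2\alpha_2\|\nabla F(\wv)\|^2 .
\end{equation}
If $\|\wv-\wv^\star\|\le2r_0$, then $\|\nabla F(\wv)\|^2\le8\kappa^2\Gamma\alpha_1$, and the reports fit in $\ell$ bits.

\subsection{Hybrid Aggregation}
Suppose that $d_T\le\ep$, and let $(\rho,\cv,\gam)$ solve \eqref{eq:metric}. Set
\[
k_m=\min\{\lfloor T\gamma_m\rfloor,\lceil\ln(1/\ep)\rceil\},\qquad
\rho'=e\rho,\qquad b_m=\min\{p_me^{-k_m},\rho'c_m\}.
\]
Since $e^{-k_m}\le e\cdot e^{-T\gamma_m}+\ep$, we have
\begin{equation}\label{eq:budget}
\sum_m(p_me^{-k_m}-b_m)+\rho'/\sqrt T\le e\,d_T+\ep\le4\ep .
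\end{equation}
Suppose that each device in a set $\cM$ shares with the PS a reference $\hat\gv_m$ such that $\uv_m=e^{k_m}(\gv_m-\hat\gv_m)$ has norm at most $G$. For $s\ge1$, apply Lemma~\ref{lem:air} to these devices with $\rho'$ and $R=R_0+\lceil256T/s^2\rceil$, and add $\sum_{m\in\cM}p_m\hat\gv_m$ to the result. We call this an \emph{$s$-frame}. By \eqref{eq:budget}, whenever $\|\zv\|\le2\sqrt D$, its output $\hat\gv$ satisfies
\begin{equation}\label{eq:frame}
\Big\|\hat\gv-\sum_{m\in\cM}p_m\gv_m\Big\|\le4s\ep G .
\end{equation}

\subsection{Training Schedules}
\emph{Scheme (a).} In each step, the devices report $G$, upload references to accuracy $e^{-k_m}G$ by Lemma~\ref{lem:dig}, and all take part in a $1$-frame. The PS sets $\wv_{i+1}=\wv_i-\hat\gv/\omega$. There are $\lceil2\kappa\ln(\Gamma/\ep^2)\rceil$ steps.

\emph{Scheme (b).} This scheme consists of epochs. An epoch with parameters $(T,\ep)$, where $d_T\le\ep$, takes $n$ steps with learning rate $1/\omega$. Define
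\[
s_i=\Big(1-\frac1{2\kappa}\Big)^{(i-n)/2},\qquad \phi_i=16\sqrt{\alpha_1}\,\ep s_i,\qquad 0\le i\le n,
\]
where $n$ is the least integer for which $s_0^2\ge2/\ep$. Call device $m$ \emph{slow} if $T\gamma_m\le\frac14\ln(1/\ep)$, and \emph{fast} otherwise.
\begin{itemize}
\item Slow devices upload one reference at the start of the epoch, using Lemma~\ref{lem:dig} with the integers $k_m$ and the bound $\sqrt{\alpha_1}+\kappa\phi_0$. In step $i$ they take part in an $s_i$-frame with $G=2\sqrt{\alpha_1}$.
\item In step $i$, fast devices upload corrections to their references until these are guaranteed to be within $\phi_i/5$ of their current gradients. The PS adds the $p_m$-weighted sum of these references to the output of the frame.
\end{itemize}
For the target $(T,\ep)$, let $T_j=2^{-j}T$, $\ep_j=2(\ep/2)^{2^{-j}}$, and $\ep_*=(100\kappa)^{-4}/\alpha_2$. Let $J$ be the least $j\ge0$ with $\ep_j>\ep_*$. Run scheme (a) with $(T_J,\ep_J)$, followed by the epochs $(T_j,\ep_j)$ for $j=J-1,\dots,0$.

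In schemes (a) and (b), a device whose vector exceeds the prescribed bound sends zero, and overflowing reports are truncated. The PS outputs the last iterate if its norm is at most $2r_0$, and $\mathbf 0$ otherwise.

\emph{Scheme (c).} Let $(\rho,\cv)$ attain $d_T^0$. Each step applies Lemma~\ref{lem:air} to $\uv_m=\gv_m$, with $b_m=\min\{p_m,\rho c_m\}$, $R=R_0$, and $G$ from \eqref{eq:G}. The PS takes a gradient step and projects onto $\{\|\wv\|\le r_0\}$. Put
\[
\sigma^2=64\rho^2/R_0,\qquad i_0=\lceil32\kappa(1+\alpha_2\sigma^2)\rceil,\qquad i_1=2i_0+\lceil\sigma^2/\ep^2\rceil .
\]
The first $\lceil i_0\ln(\Gamma/\ep)\rceil$ steps use the learning rate $4/(\mu i_0)$. The remaining steps are indexed by $i=i_0,\dots,i_1$ and use $\lambda_i=4/(\mu i)$. The output is the average of their starting points $\wv_i$, with weights proportional to $i-1$.

\section{Conclusions}\label{sec:conc}
We studied the training time of FL over a multi-antenna channel controlled by a RIS. One convex program accounts for device selection, over-the-air aggregation, individual uploads, and RIS scheduling. It bounds the performance of every protocol on every channel, and it is attained up to constant or logarithmic factors when the power constraint dominates the training time. The optimal dependence on the condition number and the bandwidth-limited regime remain to be determined for general channels.

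\appendices
\section{Proofs of Lemmas \ref{lem:air} and \ref{lem:dig}}\label{app:agg}
\subsection{Proof of Lemma \ref{lem:air}}
By Carath\'eodory's theorem, $c_m=\sum_i\lambda_i|z_{im}|$, where $z_{im}=\fv_i^H\hb_m(\bm\theta_i)$ and $(\lambda_i)$ is a probability vector on at most $M+1$ pairs $(\fv_i,\bm\theta_i)$.

To remove the dependence on $M$, we use the following result of Talagrand \cite{Tal}, in the form of \cite[Theorem 1.1]{CP}. For every real matrix $\mathbf A$ with $n\ge2$ columns there are weights $\pi_i\ge0$, of which $O(n\ln n)$ are nonzero, such that for all $\mathbf x$
\[
\tfrac23\|\mathbf A\mathbf x\|_1\le\sum_i\pi_i|(\mathbf A\mathbf x)_i|\le\tfrac32\|\mathbf A\mathbf x\|_1 .
\]
Let row $i$ of $\mathbf A$ be $\lambda_i$ times the vector consisting of $1$ and the real and imaginary parts of $\overline{\fv_i}\otimes(1,\bm\theta_i)$. Then $n=2N(L+1)+1$. The vectors $(\lambda_i)_i$, $(\lambda_i\re z_{im})_i$, and $(\lambda_i\im z_{im})_i$ lie in the range of $\mathbf A$. Using $|z|\le|\re z|+|\im z|\le\sqrt2|z|$, we obtain
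\[
\sum_i\pi_i\lambda_i\le\frac32,\qquad \sum_i\pi_i\lambda_i|z_{im}|\ge\frac{2c_m}{3\sqrt2}.
\]
After normalization, the weights $\pi_i\lambda_i$ give a mixture whose mean gain is at least $\cv/4$.

Use whichever of the two mixtures has fewer pairs, and call its weights $\lambda_i$ again. We can choose $R_0$ as stated so that it is at least twice the number of pairs. Use pair $i$ in $\lceil\lambda_iR/2\rceil$ rounds, and fill the rest of the $R$ rounds with any pair. The average gain $\bar c_m$ over these rounds is at least $c_m/8$.

In a round with pair $(\fv,\bm\theta)$, each device with $b_m>0$ sends
\[
\sqrt D\,\frac{b_m}{8\rho\bar c_m}\,\frac{\uv_m}{G}\,e^{-\jmath\arg(\fv^H\hb_m(\bm\theta))},
\]
whose energy is at most $D$. The PS averages $\re(\fv^H\mathbf y_t[j])$ over the rounds and multiplies by $8\rho G/\sqrt D$. Since $\re(\fv^H\mathbf n_t[j])$ is standard normal, the result is as claimed.

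\subsection{Proof of Lemma \ref{lem:dig}}
Devices with $k_m=0$ use the vector $\mathbf 0$ and stay silent. By Carath\'eodory's theorem and rounding up, there is a list of $T'\le T+M+1$ configurations with $H_m\triangleq\sum_t\|\hb_m(\bm\theta_t)\|^2\ge T\gamma_m\ge k_m$. For $k_m\ge1$, put
\[
\beta_{mt}=k_m\|\hb_m(\bm\theta_t)\|^2/H_m\le\|\hb_m(\bm\theta_t)\|^2 .
\]
Hold $\bm\theta_t$ for $\lceil\sum_m\beta_{mt}\rceil$ rounds. Give device $m$ exclusive use of $\lfloor\beta_{mt}D\rfloor$ of these slots, in which it sends $\pm\beta_{mt}^{-1/2}$. This respects \eqref{eq:channel} and takes at most $T'+\sum_mk_m$ rounds in total.

After matched filtering, each slot has SNR at least one, and the PS can add noise to make it exactly one. A sign decision then gives a binary symmetric channel with crossover probability $\Pr(\mathcal N(0,1)>1)$, whose capacity exceeds $1/4$ nat. Repeating the schedule ten times gives device $m$ at least $10(k_mD-T')$ uses of this channel.

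The ball of radius $G$ has an $e^{-k_m}G$-net with at most $(3e^{k_m})^D\le e^{2.1k_mD}$ points. The rate needed to send a net point is thus below capacity for large $D$. The channel coding theorem with maximal error probability \cite{CT} completes the proof.

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
Let $\Phi(\wv)=2\mu(F(\wv)-F(\wv^\star))$. By A1, $\mu^2\|\wv-\wv^\star\|^2\le\Phi(\wv)\le\|\nabla F(\wv)\|^2$. By A2, a step $\wv^+=\wv-(\nabla F(\wv)+\ev)/\omega$ satisfies
\begin{equation}\label{eq:descent}
\Phi(\wv^+)\le\Phi(\wv)-\frac{\|\nabla F(\wv)\|^2-\|\ev\|^2}{\kappa}.
\end{equation}

For parts (a) and (b), call a run \emph{good} if it has no decoding error and $\|\zv\|\le2\sqrt D$ in every frame. The number of uploads and frames does not depend on $D$. A union bound over the first failure shows that a run is good with probability $1-o(1)$ as $D\to\infty$, uniformly over the problem class. The output always has gap at most $9\omega r_0^2/2$. It therefore suffices to show that, on good runs, the last iterate has $\Phi\le\min\{256\alpha_1\ep^2,2\Gamma\alpha_1\}$. The second bound ensures that its norm is at most $2r_0$.

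\subsection{Part (a)}
By \eqref{eq:G} and \eqref{eq:frame}, $\|\ev\|^2\le32\ep^2(\alpha_1+\alpha_2\|\nabla F\|^2)$. Since $32\alpha_2\ep^2\le1/2$, \eqref{eq:descent} gives
\[
\Phi(\wv_{i+1})\le\Big(1-\frac1{2\kappa}\Big)\Phi(\wv_i)+\frac{32\alpha_1\ep^2}{\kappa}.
\]
By induction $\Phi(\wv_i)\le2\Gamma\alpha_1$, so no report overflows. Also $\Phi(\wv_i)\le2\Gamma\alpha_1e^{-i/(2\kappa)}+64\alpha_1\ep^2$, which is at most $66\alpha_1\ep^2$ at the end. Each step takes $O(T+M\ln(1/\ep))$ rounds, which proves (a).

\subsection{Part (b)}
We claim that an epoch $(T,\ep)$ with $\ep\le\ep_*$ that starts with $\Phi\le512\alpha_1\ep$ ends with $\Phi\le256\alpha_1\ep^2$. Denote its iterates by $\wv^0,\dots,\wv^n$. Since $2/\ep\le s_0^2\le4/\ep$, we have $\Phi(\wv^0)\le\phi_0^2$ and $\phi_0\le32\sqrt{\alpha_1\ep}$.

Suppose that $\Phi(\wv^i)\le\phi_i^2$. By A4, $\|\gv_m(\wv^\star)\|\le\sqrt{\alpha_1}$. By A5,
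\[
\|\gv_m(\wv^0)\|\le\sqrt{\alpha_1}+\kappa\phi_0,\qquad \|\gv_m(\wv^i)-\gv_m(\wv^0)\|\le2\kappa\phi_0 .
\]
A slow device has $e^{k_m}\le\ep^{-1/4}$, so
\[
\|\uv_m\|\le\sqrt{\alpha_1}+\kappa\phi_0+2\kappa\phi_0\ep^{-1/4}
\le\sqrt{\alpha_1}\,(1+96\kappa\ep^{1/4})\le2\sqrt{\alpha_1}.
\]
By \eqref{eq:frame}, the slow devices contribute an error of at most $8s_i\ep\sqrt{\alpha_1}=\phi_i/2$. The fast devices contribute at most $\phi_i/5$. Hence $\|\ev\|^2\le\phi_i^2/2$, and \eqref{eq:descent} gives $\Phi(\wv^{i+1})\le(1-\frac1{2\kappa})\phi_i^2=\phi_{i+1}^2$. Since $\phi_n^2=256\alpha_1\ep^2$, the claim follows.

We now count the rounds of the epoch, using $n=O(\kappa\ln(1/\ep))$.
\begin{itemize}
\item The slow references take $O(T+M\ln(1/\ep))$ rounds.
\item The frames take at most $n(R_0+1)+512\kappa T$ rounds, because $\sum_is_i^{-2}\le2\kappa$.
\item Apply Lemma~\ref{lem:dig} to the residuals of the fast devices, with horizon $4T/\ln(1/\ep)$ and level $1$ for each of them. One such correction takes $O(T/\ln(1/\ep)+M)$ rounds and divides the known bound on the residuals by $e$. Initially, $O(\ln(1/\ep))$ corrections reduce the bound from $2\sqrt{\alpha_1}$ to $\phi_0/5$. After step $i$, A5 bounds the residuals by $\phi_i/5+2\kappa\phi_i$, so $O(\ln(2\kappa))$ corrections reach $\phi_{i+1}/5$.
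\end{itemize}
The epoch thus takes $O(\kappa\ln(2\kappa)[T+M\ln(1/\ep)])$ rounds.

Finally, $\ep_{j+1}^2=2\ep_j$, so Lemma~\ref{lem:dual} gives $d_{T_j}\le\ep_j$ for all $j$. Part (a) applies to $(T_J,\ep_J)$, because either $J=0$ or $\ep_J^2\le2\ep_*\le1/(64\alpha_2)$. Its logarithmic factor is at most $\ln(\Gamma/\ep_*)=O(\ln(2\kappa\alpha_2\Gamma))$. Stage $j+1$ ends with $\Phi\le256\alpha_1\ep_{j+1}^2=512\alpha_1\ep_j$, as epoch $j$ requires. If $J\ge1$, the final bound $256\alpha_1\ep^2$ is below $2\Gamma\alpha_1$ since $\ep\le\ep_*$. Summing the costs with $\sum_jT_j\le2T$ and $\sum_{j\le J}\ln(1/\ep_j)\le2\ln(2/\ep)$ proves (b).

\subsection{Part (c)}
Given the past, the gradient estimate has bias at most $\ep G$ and variance $\sigma^2G^2$, where $\sigma^2\le64\ep^2T/R_0$. Let $\mathbf r=\wv-\wv^\star$ and $Q=\mathbf r^T\nabla F(\wv)$. By A1 and A2,
\[
Q\ge\mu\|\mathbf r\|^2,\qquad Q\ge F(\wv)-F(\wv^\star)+\tfrac\mu2\|\mathbf r\|^2,\qquad\|\nabla F(\wv)\|^2\le\omega Q .
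\]
The projection does not increase the distance to $\wv^\star$. A step with learning rate $\lambda$ therefore gives, conditionally on the past,
\[
\E\|\mathbf r^+\|^2\le\|\mathbf r\|^2-2\lambda Q+2\lambda\ep G\|\mathbf r\|+\lambda^2(2\omega Q+2\ep^2G^2+\sigma^2G^2).
\]
All learning rates satisfy $\lambda\le1/(8\omega(1+\alpha_2\sigma^2))$. Together with \eqref{eq:G} and $20\kappa\alpha_2\ep^2\le1$, this yields
\begin{align*}
\lambda(2\omega Q+\sigma^2G^2)&\le Q/4+2\lambda\sigma^2\alpha_1,\\
2\ep G\|\mathbf r\|+2\lambda\ep^2G^2&\le Q/4+5\ep^2G^2/\mu\le3Q/4+10\alpha_1\ep^2/\mu .
\end{align*}
Put $A=10\alpha_1\ep^2/\mu$, $V=2\sigma^2\alpha_1$, $x_i=\E\|\wv_i-\wv^\star\|^2$, and $\delta_i=\E[F(\wv_i)-F(\wv^\star)]$. Then
\begin{equation}\label{eq:rec}
x_{i+1}\le(1-\mu\lambda_i/2)x_i-\lambda_i(\delta_i-A)+\lambda_i^2V .
\end{equation}
Dropping $\delta_i\ge0$, we find that the first phase ends with
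\[
x_{i_0}\le\frac{\ep^2r_0^2}{\Gamma^2}+\frac{2A}{\mu}+\frac{8V}{\mu^2i_0}\le\frac{3A}{\mu}+\frac{8V}{\mu^2i_0}.
\]
In the second phase, multiplying \eqref{eq:rec} by $\mu i(i-1)/4$ gives
\[
(i-1)(\delta_i-A)\le\frac\mu4\big[(i-1)(i-2)x_i-i(i-1)x_{i+1}\big]+\frac{4V}{\mu}.
\]
Summed over $i_0\le i\le i_1$, the right-hand side is at most $i_0^2A+6Vi_1/\mu$, while $\sum_i(i-1)\ge i_1^2/4$. By convexity, the expected gap of the output is at most $2A+24V/(\mu i_1)\le68\alpha_1\ep^2/\mu$.

The number of rounds is $O(T+R_0i_0\ln(\Gamma/\ep))$, and $R_0i_0=O(\kappa R_0+\kappa\alpha_2\ep^2T)$. The hypothesis on $\ep$ now gives (c).

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
For $\uv\in\R_+^M$, write $\|\uv\|_{\bm\theta}=\max_{\|\fv\|\le1}\sum_mu_m|\fv^H\hb_m(\bm\theta)|$. Let $\nuv$ attain the outer maximum in \eqref{eq:dual} for $d_{40T}$. Since $\cV_{40T}\subset\cV_T$,
\begin{equation}\label{eq:nu}
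\sum_m\nu_m^2\|\hb_m(\bm\theta)\|^2\le\|\nuv\|_{\bm\theta}^2\le1/T\qquad\text{for all }\bm\theta\in\Theta .
\end{equation}
The first inequality follows by averaging $\|\sum_m\pm\nu_m\hb_m(\bm\theta)\|^2\le\|\nuv\|^2_{\bm\theta}$ over all signs.

\subsection{Hard Problems and Prior}
Let $\alpha=\alpha_1(1-1/\alpha_2)/4$. For $\av_m\in[-1,1]^D$, give every sample of device $m$ the loss
\[
\tfrac\mu2\|\wv\|^2-\sqrt{\alpha/D}\;\av_m^T\wv,
\]
and put $\Sv=\sum_mp_m\av_m$. Assumptions A1--A3 and A5 hold, and the initial gap is at most $\alpha/(2\mu)$. A sample gradient differs from $\nabla F$ by a vector of squared norm at most $4\alpha$. Hence A4 follows from $\|\mathbf x+\mathbf y\|^2\le\alpha_2\|\mathbf x\|^2+\|\mathbf y\|^2/(1-1/\alpha_2)$.

Let $\hat\Sv$ be the projection of $\mu\sqrt{D/\alpha}\,\hat\wv$ onto $[-1,1]^D$, and let $\ev=\hat\Sv-\Sv$. For random vectors, write $\langle\Xv,\mathbf Y\rangle=\E[\Xv^T\mathbf Y]/D$ and $|\Xv|=\langle\Xv,\Xv\rangle^{1/2}$. The expected gap is at least $\alpha|\ev|^2/(2\mu)$. Since $8\cdot1700^2\le5000^2$, it suffices to find a prior under which
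\begin{equation}\label{eq:goal}
d_{40T}\le1700\,|\ev| .
\end{equation}

Draw $v_1,\dots,v_D$ independently with density $\psi(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Given $\vv$, draw the entries $a_{mj}$ independently with densities proportional to $e^{\nu_mv_ja}$ on $[-1,1]$. For $|x|\le1$, the density proportional to $e^{xa}$ is at most $1/(1-e^{-2})<1.16$. Its variance is $x^{-2}-\sinh^{-2}x\in[1/4,1/3]$, with value $1/3$ at $x=0$.

Let $\tilde\av_m=\av_m-\E[\av_m|\vv]$ and $\Uv=\sum_m\nu_m\tilde\av_m$. The entry $U_j$ is the score of the data with respect to $v_j$, and the protocol depends on $\vv$ only through the data. Thus $\E[e_jU_j|\vv]=\partial_{v_j}\E[e_j|\vv]$. We have $\psi(\pm1)=0$ and $\int\psi'^2/\psi=\pi^2$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:score}
|\langle\ev,\Uv\rangle|\le\pi|\ev| .
\end{equation}

\subsection{Splitting the Noise}
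\begin{lemma}\label{lem:genie}
Fix $\uv\in\R_+^M$ with support $\cA$. The prior and the run of the protocol can be realized, with their joint law unchanged, together with a random variable $\Pi$ such that:
\begin{enumerate}
\item $\Pi$ determines $\vv$, $\hat\Sv$, and $\av_m$ for $m\notin\cA$;
\item the vectors $\av_m$, $m\in\cA$, are conditionally independent given $\Pi$;
\item the numbers $I_m=\frac2DI(\av_m;\Pi|\vv)$, with information in nats, satisfy
\[
\sum_{m\in\cA}u_m^2\Big(I_m-\frac2M\Big)\le2\,\E\sum_{t=1}^T\|\uv\|_{\bm\theta_t}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\bm\theta$, and let $\cA'$ be the set of $m\in\cA$ with $\hb_m(\bm\theta)\ne\mathbf 0$. Put $s_m=0$ for $m\in\cA\setminus\cA'$. If $\cA'$ is nonempty, let $\Xv$ maximize
\[
Z=\sum_{m\in\cA'}u_mc_m,\qquad c_m=(\hb_m^H\Xv\hb_m)^{1/2},
\]
over positive semidefinite matrices of unit trace. Every $c_m$ is positive. Otherwise, mixing $\Xv$ with a small fraction $x$ of $\Iv/N$ would gain order $\sqrt x$ and lose only order $x$. Define
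\[
s_m=Zc_m/u_m\quad(m\in\cA'),\qquad \mathbf Q=\sum_{m\in\cA'}\hb_m\hb_m^H/s_m .
\]
The gradient of the objective at $\Xv$ is $Z\mathbf Q/2$. First-order optimality gives $\tr(\mathbf Q\Xv')\le\tr(\mathbf Q\Xv)=1$ for every feasible $\Xv'$, that is, $\mathbf Q\preceq\Iv$.

For $\fv\sim\CN(\mathbf 0,\Xv)$ we have $c_m=\frac2{\sqrt\pi}\E|\fv^H\hb_m|$ and $\E\|\fv\|\le1$. Therefore
\begin{equation}\label{eq:split}
\sum_{m\in\cA}u_m^2s_m=Z^2\le\tfrac4\pi\|\uv\|^2_{\bm\theta}\le2\|\uv\|_{\bm\theta}^2 .
\end{equation}
If $\cA'$ is empty, this holds with $Z=0$ and $\mathbf Q=\mathbf 0$. By strict concavity of the square root, the optimal $c_m$ are unique. Hence the $s_m$ are continuous, and in particular measurable, functions of $\bm\theta$.

In every slot, use the $s_m$ of the current configuration. Generate $y_m=\sqrt{s_m}\,x_m+n_m$ for $m\in\cA$, with independent $n_m\sim\CN(0,2)$, and draw an independent $\mathbf n'\sim\CN(\mathbf 0,2\Iv)$. Give the protocol the signal
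\[
\mathbf y=\sum_{m\in\cA'}\frac{\hb_my_m}{\sqrt{s_m}}+\sum_{m\notin\cA}\hb_mx_m+(\Iv-\mathbf Q)^{1/2}\mathbf n' .
\]
Given the data and the past, its noise is $\CN(\mathbf 0,2\Iv)$. The law of the run is thus unchanged.

Let $\Pi$ consist of $\vv$, the data outside $\cA$, all seeds, all $\mathbf n'$, all reports, and all $y_m$. The run can be reconstructed from $\Pi$, which proves 1). Given the first four items, the $\av_m$ with $m\in\cA$ are independent. The likelihood of the last two items is a product of factors, each involving at most one of these vectors. This proves 2).

For 3), add the data of all devices other than $m$ to $\Pi$, which can only increase the information, and apply the chain rule in time order. Only the reports of device $m$ and the outputs $y_m$ contribute. The reports contribute at most $T\ell\ln2\le D/M$. A slot contributes at most the mean relative entropy between $\CN(\sqrt{s_m}x_m,2)$ and $\CN(0,2)$, which is $\E[s_m|x_m|^2]/2$. By \eqref{eq:channel}, $I_m\le2/M+\E\sum_ts_m(\bm\theta_t)$. Now apply \eqref{eq:split}.
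\end{proof}

\subsection{Sampling the Devices}
\begin{lemma}\label{lem:sample}
If $u_1,\dots,u_M$ are independent, bounded, and nonnegative, then for each fixed $\bm\theta$,
\[
\E\|\uv\|_{\bm\theta}^2\le2\|\E\uv\|_{\bm\theta}^2+20\sum_m\E[u_m^2]\,\|\hb_m(\bm\theta)\|^2 .
\]
\end{lemma}
\begin{proof}
The average of $|\re(e^{\jmath\varphi}z)|$ over a uniform phase $\varphi$ is $2|z|/\pi$. Hence $\|\uv\|_{\bm\theta}\le\|\E\uv\|_{\bm\theta}+\frac\pi2Y$, where
\[
Y=\sup_{\|\fv\|\le1}\sum_m(u_m-\E u_m)\,|\re(\fv^H\hb_m)|\ge0 .
\]
Let $\xi_m$ be independent uniform signs. The contraction principle \cite[Theorem 4.12 and eq.~(4.20)]{LT} states that
\[
\E\,\Psi\Big(\sup_{\mathbf x\in\mathcal X}\sum_m\xi_m|x_m|\Big)\le\E\,\Psi\Big(\sup_{\mathbf x\in\mathcal X}\sum_m\xi_mx_m\Big)
\]
for bounded $\mathcal X\subset\R^M$ and convex nondecreasing $\Psi$. Symmetrization, followed by this principle with $\Psi(x)=(x)_+^2$, gives
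\[
\E Y^2\le4\,\E\Big(\sup_{\|\fv\|\le1}\sum_m\xi_mu_m|\re(\fv^H\hb_m)|\Big)^2
\le4\,\E\Big\|\sum_m\xi_mu_m\hb_m\Big\|^2=4\sum_m\E[u_m^2]\|\hb_m\|^2 .
\]
The lemma follows since $2\pi^2<20$.
\end{proof}

\subsection{Completing the Proof}
Let $B_m=\E\sum_t\|\hb_m(\bm\theta_t)\|^2$, with the expectation taken under the prior. Then $(B_m/T)_m\in\cG$, and $\sum_m\nu_m^2B_m\le1$ by \eqref{eq:nu}. For an integer $i\ge1$, put
\[
\cW=\{m:B_m\le i/40\},\qquad\Lambda=\sum_{m\in\cW}\nu_mp_m .
\]
We claim that
\begin{equation}\label{eq:level}
\Lambda\le400\,e^{i/2}\,|\ev| .
\end{equation}
Assume $\Lambda>0$ and set $\zeta=\Lambda/400$. Split $\cW$ into $\cW_1=\{m\in\cW:p_m\le\zeta\nu_m\}$ and $\cW_2=\cW\setminus\cW_1$. Let $\Lambda_1$ and $\Lambda_2$ be the corresponding parts of $\Lambda$.

\emph{Case 1: $\Lambda_1\ge\Lambda/2$.} Let $\Uv_1=\sum_{m\in\cW_1}\nu_m\tilde\av_m$ and $\Sv_1=\sum_{m\in\cW_1}p_m\tilde\av_m$. The variance bounds give
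\[
\langle\Sv_1,\Uv_1\rangle\ge\Lambda/8,\qquad|\Sv_1|^2\le\zeta\Lambda/3\le(\Lambda/32)^2 .
\]
Moreover, $\sum_{m\in\cW_2}\nu_m^2\le\Lambda/\zeta=400$ and $\sum_{m\notin\cW}\nu_m^2\le40\sum_m\nu_m^2B_m\le40$. Hence $|\Uv-\Uv_1|^2\le440/3$, and \eqref{eq:score} gives $|\langle\ev,\Uv_1\rangle|\le16|\ev|$.

Apply Lemma~\ref{lem:genie} with $u_m=\nu_m$ on $\cW_1$ and $u_m=0$ elsewhere. By conditional independence, the vectors $\E[\tilde\av_m|\Pi]$, $m\in\cW_1$, are orthogonal for $\langle\cdot,\cdot\rangle$. By Pinsker's inequality, the squared difference between the means of two laws on $[-1,1]$ is at most twice their relative entropy. Relative entropy with respect to a product law is at least the sum of the relative entropies of the coordinates. Thus $|\E[\tilde\av_m|\Pi]|^2\le I_m$, and by \eqref{eq:nu},
\[
\big|\E[\Uv_1|\Pi]\big|^2\le\sum_{m\in\cW_1}\nu_m^2I_m\le2+2=4 .
\]
The vector $\ev+\Sv_1=\hat\Sv-(\Sv-\Sv_1)$ is determined by $\Pi$. Consequently,
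\[
\frac\Lambda8\le\langle\Sv_1,\Uv_1\rangle
=\big\langle\ev+\Sv_1,\E[\Uv_1|\Pi]\big\rangle-\langle\ev,\Uv_1\rangle
\le2\Big(|\ev|+\frac\Lambda{32}\Big)+16|\ev| .
\]
This gives $\Lambda\le288|\ev|$, which implies \eqref{eq:level}.

\emph{Case 2: $\Lambda_2\ge\Lambda/2$.} For a fixed $\cA\subset\cW_2$, apply Lemma~\ref{lem:genie} with $u_m=p_m$ on $\cA$ and $u_m=0$ elsewhere. Denote the resulting informations by $I_m^\cA$. For $m\in\cA$, the density bound gives $\frac2Dh(\av_m|\Pi)\ge-2\ln1.16-I_m^\cA$, where $h$ is differential entropy. Conditional independence and the Gaussian maximum-entropy bound \cite{CT} yield
\begin{equation}\label{eq:mmse}
|\ev|^2\ge\sum_{m\in\cA}p_m^2\,\big|\av_m-\E[\av_m|\Pi]\big|^2
\ge\sum_{m\in\cA}\frac{p_m^2\,e^{2h(\av_m|\Pi)/D}}{2\pi e}
\ge\frac1{23}\sum_{m\in\cA}p_m^2e^{-I_m^\cA}.
\end{equation}
Now let $\cA$ contain each $m\in\cW_2$ independently with probability $\zeta\nu_m/p_m<1$. Then $\E_\cA\uv\le\zeta\nuv$ and $\E_\cA\sum_{m\in\cA}p_m^2=\zeta\Lambda_2$. The law of $\bm\theta_t$ does not depend on $\cA$. We may therefore average over $\cA$ first and apply Lemma~\ref{lem:sample} at each configuration. With \eqref{eq:nu} and $B_m\le i/40$, this gives
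\[
\E_\cA\sum_{m\in\cA}p_m^2\Big(I_m^\cA-\frac2M\Big)\le4\zeta^2+40\sum_{m\in\cW_2}\zeta\nu_mp_mB_m\le4\zeta^2+i\,\zeta\Lambda_2 .
\]
Give the pair $(\cA,m)$, $m\in\cA$, the weight $\Pr(\cA)p_m^2/(\zeta\Lambda_2)$. These weights sum to one, and the weighted mean of $I_m^\cA$ is at most $2+4\zeta/\Lambda_2+i\le2.02+i$. Averaging \eqref{eq:mmse} over $\cA$ and applying Jensen's inequality, we obtain
\[
|\ev|^2\ge\frac{\zeta\Lambda_2}{23}\,e^{-2.02-i}\ge\frac{\Lambda^2e^{-i}}{400^2}.
\]
This proves \eqref{eq:level} in the second case.

Finally, assign each device to the least $i\ge1$ with $40B_m\le i$, so that $e^{-40B_m}\le e^{1-i}$. By the choice of $\nuv$ and \eqref{eq:level},
\[
d_{40T}\le\sum_m\nu_mp_me^{-40B_m}\le\sum_{i\ge1}e^{1-i}\cdot400\,e^{i/2}|\ev|=\frac{400e}{\sqrt e-1}\,|\ev|\le1700\,|\ev| .
\]
This is \eqref{eq:goal}, and the theorem follows.

\end{document}
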